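\documentclass[10pt]{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\Fp}{\mathcal{F}_{\mathrm{predict}}}
\newcommand{\Fe}{\mathcal{F}_{\mathrm{explain}}}
\newcommand{\Hp}{H_{\mathrm{predict}}}
\newcommand{\He}{H_{\mathrm{explain}}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\sign}{sign}

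\title{How Many Labelings Can a Local Post-hoc Explanation Rule Out?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"unther et al.\ call an explanation informative if it shrinks the set of labelings that the plausible decision functions can produce on a sample. We determine how large a reduction can be guaranteed. Suppose that the plausible functions form a convex class with $M$ binary labelings on $n$ points. Consider any explanation computed from $k\le\sqrt{\ln M}/(\ln n)^{3/2}$ exact, adaptively chosen linear measurements, such as partial derivatives, SHAP values or black-box queries. We prove that for some decision function, at least $M^{(1-o(1))/\ln\ln n}$ labelings remain. Conversely, we construct a convex class of decision trees on which SHAP always leaves at most $M^{(1+o(1))/\ln\ln n}$ labelings. The exponent $1/\ln\ln n$ is therefore optimal, including its constant, and a single number attains it.
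\end{abstract}

\section{Introduction}

People who receive an explanation of an automated decision often use it to reason about other cases. Whether this is justified depends on what the explanation reveals about the model. \citet{gunther2025} made the question precise by comparing two classes: the functions $\Fp$ that are consistent with a prediction, and the functions $\Fe$ that are also consistent with its explanation. They proved that popular explanations exclude no labeling of a random sample when the model class is very rich, and at least one labeling when it is suitably restricted. They left open how much information an explanation carries. We study the following form of this problem.

\begin{tcolorbox}[colback=gray!10,colframe=gray!50]
\textbf{Informal Question:} If $M$ labelings of a dataset are plausible before the explanation, how few can an explanation algorithm promise to leave?
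\end{tcolorbox}

\paragraph{Counting labelings.}
An explanation of $b$ bits cannot promise fewer than $M/2^b$. In the framework of \citet{gunther2025}, however, explanations are exact real numbers, and one such number can identify a function in a class of any finite size. A limit can therefore only come from structure. Two kinds of structure are present in most of their examples: the function class is convex, and the explanation depends linearly on the function. We assume nothing else.

\paragraph{Main results.}
For samples of size $n$, we prove the following.
\begin{enumerate}
\item[(1)] On every convex class and every sample, every sufficiently short sequence of linear measurements leaves at least $M^{(1-o(1))/\ln\ln n}$ labelings for some decision function. The measurements may be chosen adaptively (Thm.~\ref{thm-lower}).
\item[(2)] On a suitable convex class of trees, SHAP leaves at most $M^{(1+o(1))/\ln\ln n}$ labelings of a random sample, simultaneously for all decision functions. The sum of the SHAP values already achieves this (Thm.~\ref{thm-shap}).
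\end{enumerate}

\paragraph{Consequences.}
\citet{gunther2025} conjectured informally that useful local explanations require a model that is already simple. Result~(1) proves a quantitative version of this for a whole family of algorithms: if the explanation always leaves few labelings, then there were few to begin with. Result~(2) shows that the most natural strengthening is false. The numbers of labelings before and after an explanation need not be polynomially related. Their logarithms can differ by a factor of $\ln\ln n$, and asymptotically by no more (Cor.~\ref{cor-law}).

\section{Related work}

The closest work is that of \citet{gunther2025}, whose positive results are strict inclusions and strict inequalities between Rademacher complexities. \citet{gunther2026} show that adding stability regions makes SHAP and counterfactual explanations informative in the same qualitative sense. Other limits of explanations concern hypothesis tests about model behavior \citep{bilodeau2024}, description length \citep{suzuki2026}, or the number of queries needed to recover an attribution \citep{karakaya2026}. In the opposite direction, \citet{milli2019} reconstruct particular models from gradients. We are not aware of an earlier bound on the number of labelings that exact explanations must leave on a general convex class. The Sauer--Shelah lemma \citep{sauer1972,shelah1972} yields an exponent of order $1/\ln n$, see Section~\ref{sec-examples}.

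Geometrically, Result~(1) says that a convex set which meets many orthants has, in every direction, a hyperplane section which meets many orthants. This is similar in spirit to waist and overlap theorems \citep{gromov2003,fox2012}. Those theorems rely on concentration or expansion of the underlying space, which we cannot assume.

Our proofs use several known ideas. Counting the regions of a hyperplane arrangement by sets without broken circuits goes back to \citet{whitney1932} and \citet{zaslavsky1977}; see \citet{dorpalen2022} for arrangements inside a convex set. \citet{chao2024} use the conditional entropies of a randomly ordered hyperedge for problems of Kruskal--Katona type. Obtaining an expander by maximizing a density with a size penalty follows \citet{komlos1996}. Our example nests random set systems with small intersections, of the kind used by \citet{nisan1994}, over many scales.

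\section{Notation and setup}

\subsection{General setup}
Let $\mathcal X\subseteq\R^d$ carry a probability distribution $\Prob$, and let $\Fc$ be a class of scoring functions $f:\mathcal X\to\R$. The label of $x$ is $\sign f(x)$. For a sample $S=(x_1,\dots,x_n)$ and a class $\Gc$, the number of labelings is
\[
\Lambda_S(\Gc):=\big|\{(\sign g(x_1),\dots,\sign g(x_n)) : g\in\Gc\}\cap\{-1,1\}^n\big|.
\]
Sign vectors with ties are not counted. We write $[n]:=\{1,\dots,n\}$.

Unless stated otherwise, $\Fc$ is convex. This covers differentiable and Lipschitz functions, polynomials, additive models, grid functions, trees of arbitrary depth, and weighted forests of bounded depth. It excludes single trees of bounded depth.

\subsection{Explanation algorithms}
A \textbf{linear measurement} is a map $\ell:\Fc\to\R$ that preserves convex combinations. An explanation algorithm $\ex$ has \textbf{length $k$} if it works as follows. It receives $x_0$ and $f(x_0)$, and then observes $k$ exact values $\ell_1(f),\dots,\ell_k(f)$. Each linear measurement $\ell_j$ may depend arbitrarily on everything observed before. The output $\ex(f,x_0)$ is an arbitrary function of the observations. For randomized algorithms, we fix the seed.

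\paragraph{Gradient explanations.}
The gradient has length $d$, as does any fixed weighted average of gradients.

\paragraph{SHAP explanations.}
The interventional SHAP values $\Phi_1,\dots,\Phi_d$ \citep{lundberg2017} are linear in $f$, so SHAP has length $d$. The only other property we need is efficiency:
\begin{equation}\label{eq-efficiency}
\Phi_1(x_0)+\dots+\Phi_d(x_0)=f(x_0)-\E f(X).
\end{equation}

\paragraph{Black-box explanations.}
An algorithm that evaluates $f$ at $k$ points has length $k$, however it processes the results. This includes sampled anchors and counterfactual search with a budget of $k$ queries.

\section{Quantifying informativeness}

\subsection{Definition of the guaranteed reduction}
Fix $x_0$ and a prediction $y$. Following \citet{gunther2025}, define
\[
\Fp:=\{g\in\Fc: g(x_0)=y\},\qquad
\Fe(f):=\{g\in\Fp:\ex(g,x_0)=\ex(f,x_0)\}
\]
for $f\in\Fp$. For a sample with $\Lambda_S(\Fp)\ge1$, we compare
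\[
\Hp:=\ln\Lambda_S(\Fp)
\qquad\text{and}\qquad
\He:=\max_{f\in\Fp}\ln\Lambda_S(\Fe(f)).
\]
We take the maximum because an informative algorithm is required to work for every $f$. If $\He<\Hp$, then $\Fe(f)|_S\subsetneq\Fp|_S$ for every $f\in\Fp$, which is the inclusion in the definition of informativeness.

\subsection{First examples}\label{sec-examples}

\paragraph{Without convexity, one number can reveal everything.}
Let $\Prob$ have a density and let $x_0,\dots,x_n$ be distinct. For each labeling of $S$, pick one tree that realizes it and predicts $y$ at $x_0$. Choose these trees with distinct means, and let $\Fc$ consist of them. By~\eqref{eq-efficiency}, SHAP identifies the tree. Hence $\Hp=n\ln2$ and $\He=0$.

\paragraph{Long explanations can reveal everything.}
On the convex class of affine functions, the prediction and the gradient determine $f$. Some restriction on $k$ in terms of $\Hp$ is therefore needed.

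\paragraph{Shattering gives a weak bound.}
By the Sauer--Shelah lemma, $\Fp$ shatters at least $\Hp/\ln(n+1)$ points. On a convex class, one can answer each measurement so as to lose only one shattered point. This gives $\He\ge(\Hp/\ln(n+1)-k)\ln2$, which also follows from Lemmas~\ref{lem-count} and~\ref{lem-slice}. The argument protects one shattered set. To improve on it, we have to protect exponentially many at once.

\section{Short explanations leave many labelings}

\begin{theorem}[\textbf{Short explanations cannot gain more than a factor of about $\ln\ln n$}]\label{thm-lower}
Let $\Fc$ be convex, let $S$ be a sample of size $n\ge3$, and let $\ex$ have length $k\ge1$. Then
\[
\He\;\ge\;\frac{\Hp}{\ln\ln n+3}-10\,k\sqrt{\Hp}\,\ln n .
\]
\end{theorem}

\textbf{Proof sketch} (full proof in Appendices~\ref{app-complex} and~\ref{app-lower}).
We answer the measurements as an adversary. The labelings of the remaining class are counted by a family of subsets of the sample, on each of which some remaining function vanishes. We assign to this family a potential $\Theta$, which measures how unpredictable one element of a random member is given the other elements. Going from sets of size $j-1$ to sets of size $j$ increases the logarithm of their number by at most $\min\{\ln n,\Theta/j\}$, and not at all once $j$ is much larger than $\Theta$. The resulting harmonic sum is about $\Theta\ln\ln n$.

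To preserve $\Theta$, we choose a nearly optimal distribution on the family and answer with a median of the measurement. Optimality forces an inverse polynomial fraction of the distribution to survive. It also forces every such fraction to retain most of the potential.\hfill\qedsymbol

\medskip
The leading term does not depend on $k$. The bound is also independent of the dimension of the class, the size of the scores and the precision of the explanation. By choosing the best sample, one obtains the same inequality for the logarithms of the growth functions.

\section{SHAP attains the bound}

One might expect a single linear measurement on a convex class to be worth only a few bits, so that the factor $\ln\ln n$ would be an artifact of the proof. The next theorem rules this out.

\begin{theorem}[\textbf{The sum of the SHAP values can gain a factor of $\ln\ln n$}]\label{thm-shap}
Fix $\gamma\in(0,1)$, let $n$ be sufficiently large, and let $(\ln n)^3\le h\le n^{1-\gamma}$. On $[0,1]^d$ with the uniform distribution, there is a convex class $\Fc$ of decision trees with values in $[-1,1]$ that has the following properties.
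\begin{enumerate}
\item For every $f\in\Fc$, every $x_0$ and every sample $S$, SHAP explanations satisfy
\[\ln\Lambda_S(\Fe(f))\le h.\]
This remains true if only the sum of the SHAP values is reported.
\item With probability at least $1-1/n$ over $S\sim\Prob^n$, all $f\in\Fc$ and $x_0$ with $y=f(x_0)\ne0$ satisfy
\[\ln\Lambda_S(\Fp)\ge(1-\gamma)\,h\ln\ln n.\]
\end{enumerate}
\end{theorem}

\textbf{Proof sketch} (full proof in Appendix~\ref{app-shap}).
We split the space into cells and list sets of cells $A_1,\dots,A_T$. A basic function of type $a$ may be slightly negative on $A_a$, and its mean encodes $a$. A mixture of such functions can only be negative where almost all of its weight allows this. If its mean encodes $t$, its negative cells therefore lie, up to two exceptions, in some $A_a\cap A_{a'}$ with $a\le t\le a'$.

We need a long list in which these intersections have few subsets for every $t$. We take the leaves of a hierarchy of nested random sets. At each level, the logarithm of the set size, measured relative to $|A_a|$, shrinks by a factor of $1-\eps$. There is room for about $\eps^{-1}\ln\ln n$ levels, and each multiplies $T$ by about $e^{\eps h}$. In contrast, the numbers of subsets shared across a position $t$ only add up over the levels.\hfill\qedsymbol

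\medskip
Together, the two theorems determine how complex a class with a highly informative explanation can be. Let $H^*(n,h,k)$ be the largest value of $\Hp$ over all convex classes, points, predictions, samples of size $n$ and algorithms of length $k$ with $\He\le h$.

\begin{corollary}[\textbf{The optimal factor is $\ln\ln n$}]\label{cor-law}
Fix $\gamma\in(0,1)$. If $n\to\infty$ with $(\ln n)^3\le h\le n^{1-\gamma}$ and $1\le k\le\sqrt h/(\ln n)^{3/2}$, then
\[
H^*(n,h,k)=(1+o(1))\,h\ln\ln n .
\]
\end{corollary}

\begin{proof}
Put $\lambda=\ln\ln n+3$ and $z=H^*/(\lambda h)$. Theorem~\ref{thm-lower} gives $z\le1+10\sqrt{z\lambda/\ln n}$, so $z\le1+o(1)$. For the converse, apply Theorem~\ref{thm-shap} with an arbitrarily small constant in place of $\gamma$. The sum of the SHAP values has length one.
\end{proof}

\section{Extending the results}

\subsection{Multiple explanations}
The proof of Theorem~\ref{thm-lower} uses only that $\Fp$ is convex. This remains true if predictions at $m$ points are given, so the theorem applies to $m$ gradient or SHAP explanations with $k=md$. It also covers a user who picks $m$ further points one after another and requests a prediction and an explanation for each. In that case $k=m(d+1)$.

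\subsection{Labelings with a margin}
The negative scores in Theorem~\ref{thm-shap} are exponentially small in $h$. The following proposition shows that such an example needs exponentially small margins.

\begin{proposition}[\textbf{With a margin, each measurement is worth few bits}]\label{prop-margin}
Let $\Fc$ be convex with values in $[-1,1]$, and let $0<\mu\le1$. Suppose that $M_\mu\ge1$ labelings of $S$ are realized by functions $g\in\Fp$ with $|g(x_i)|\ge\mu$ for all $i\in[n]$. Then every algorithm of length $k\ge1$ satisfies $\He\ge\ln M_\mu-k\ln(3k/\mu)$.
\end{proposition}

\textbf{Proof sketch} (full proof in Appendix~\ref{app-margin}).
The margin allows us to mix in other functions with a small weight. Each labeling is then compatible with a fixed fraction of the possible answers.\hfill\qedsymbol

\section{Discussion and outlook}

\paragraph{The scope of the results.}
Theorem~\ref{thm-lower} limits every quantitative strengthening of informativeness that counts labelings and holds simultaneously for all functions in a convex class. It applies equally to future attribution methods, as long as they access the model through few linear measurements. Theorem~\ref{thm-shap} shows that the extremal gain needs no attribution to individual features. It comes entirely from the mean of the model.

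\paragraph{Future research: longer explanations.}
Our lower bound becomes vacuous when $k$ approaches $\sqrt{\Hp}$. The shattering bound stays positive until $k$ reaches $\Hp/\ln(n+1)$. We do not know the optimal factor between these two scales.

\paragraph{Limitations.}
The lower bound concerns the worst decision function, which may depend on the sample and on the algorithm. Other functions can receive much more informative explanations. Perfect anchors and closest counterfactuals certify the labels of a whole region, and in general they have no finite length. Finally, the class in Theorem~\ref{thm-shap} is built to be extremal, and we do not claim that trained models behave like it.

\appendix
\newpage
\centerline{\LARGE Appendix: full proofs}

\section{Lemmas about labelings of convex classes}\label{app-complex}

A \emph{complex} on $[n]$ is a nonempty family of subsets of $[n]$ that is closed under taking subsets. Call a nonempty convex set $U$ of functions \emph{admissible} if its affine hull $\aff U$ has finite dimension, $U$ is open in $\aff U$, and no evaluation $g\mapsto g(x_i)$ with $i\in[n]$ vanishes on all of $U$. Put
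\[
Z_i:=\{g\in\aff U:g(x_i)=0\},\qquad Z_\sigma:=\bigcap_{i\in\sigma}Z_i,\qquad Z_\emptyset:=\aff U .
\]
Each $Z_i$ is empty or a hyperplane of $\aff U$. Let $\Delta(U)$ consist of the sets $\sigma\subseteq[n]$ such that
\begin{enumerate}
\item[(i)] $Z_\sigma\cap U\neq\emptyset$, and
\item[(ii)] $Z_\tau\not\subseteq Z_i$ for all nonempty $\tau\subseteq\sigma$ and all $i<\min\tau$.
\end{enumerate}
This is a complex. Adding the elements of $\sigma\in\Delta(U)$ in decreasing order and using (ii), we see that $Z_\sigma$ has codimension $|\sigma|$. The first lemma is the classical count by sets without broken circuits. We include its short proof.

\begin{lemma}[\textbf{The complex counts labelings}]\label{lem-count}
If $U$ is admissible, then $\Lambda_S(U)=|\Delta(U)|$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$, both sides equal one. Suppose that $Z_n$ misses $U$ or equals an earlier $Z_i$. Then the last label is determined by the others, and no member of $\Delta(U)$ contains $n$. Removing $x_n$ changes neither side.

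Otherwise, $U':=U\cap Z_n$ is admissible for $S':=(x_1,\dots,x_{n-1})$. The functions in $U$ with a given labeling of $S'$ form a relatively open convex set. If this set is nonempty, it realizes two labels at $x_n$ when it meets $Z_n$, and one when it does not. Hence $\Lambda_S(U)=\Lambda_{S'}(U)+\Lambda_{S'}(U')$.

The members of $\Delta(U)$ without $n$ form the complex of $U$ for $S'$. Now let $\sigma\subseteq[n-1]$ and consider $\sigma\cup\{n\}$. Condition (ii) holds for the subset $\{n\}$ by assumption. For nonempty $\tau\subseteq\sigma$, the condition for $\tau\cup\{n\}$ implies the one for $\tau$. So $\sigma\cup\{n\}\in\Delta(U)$ exactly if $\sigma$ lies in the complex of $U'$ for $S'$. Both sides thus obey the same recursion.
\end{proof}

\begin{lemma}[\textbf{Slicing costs at most one element}]\label{lem-slice}
Let $U$ be admissible, let $\ell$ be affine and nonconstant on $U$, and let $t\in\ell(U)$. There is $t'$ such that $U':=U\cap\{\ell=t'\}$ is admissible and has the following property. Every $\tau\in\Delta(U)$ with $t\in\ell(Z_\tau\cap U)$ belongs to $\Delta(U')$ after deleting at most one element.
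\end{lemma}

\begin{proof}
Extend $\ell$ affinely to $\aff U$ and consider such a $\tau$. If $\ell$ is nonconstant on $Z_\tau$, put $\tau^-:=\tau$. Otherwise $\ell-t$ vanishes on $Z_\tau$, so $\ell(g)-t=\sum_{i\in\tau}c_i\,g(x_i)$ on $\aff U$ with some $c_i\ne0$. For this $i$, put $\tau^-:=\tau\setminus\{i\}$. Since $Z_{\tau^-}$ is strictly larger than $Z_\tau$, the function $\ell$ is nonconstant on $Z_{\tau^-}$. In both cases, $\ell(Z_{\tau^-}\cap U)$ is an open interval containing $t$.

Choose $t'$ in all of these finitely many intervals, including $\ell(U)$, such that the hyperplane $E:=\{\ell=t'\}$ contains no nonempty $Z_\sigma$ with $\sigma\subseteq[n]$. The last requirement excludes only finitely many values. In particular $E\ne Z_i$ for all $i$, so $U'$ is admissible. Each $\tau^-$ satisfies (i) for $U'$.

Suppose that (ii) fails for $U'$. Then $Z_\rho\cap E\subseteq Z_i$ for some nonempty $\rho\subseteq\tau^-$ and some $i<\min\rho$. The set $Z_\rho\cap E$ is a hyperplane of $Z_\rho$. It is contained in $Z_\rho\cap Z_i$, which is a proper affine subspace of $Z_\rho$ by (ii) for $U$. The two sets are therefore equal. So $E$ contains the nonempty set $Z_{\rho\cup\{i\}}$, contrary to the choice of $t'$.
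\end{proof}

\section{Proof of Theorem~\ref{thm-lower}}\label{app-lower}

\subsection{The potential}
We write $\Ent$ for Shannon entropy with natural logarithms. Let $\Delta$ be a complex on $[n]$, where $n\ge3$. A \emph{random $s$-face} of $\Delta$ is a random tuple $V=(V_1,\dots,V_s)$ of distinct elements with $\{V_1,\dots,V_s\}\in\Delta$, whose law is invariant under permutations of the entries. We abbreviate initial segments by $V_{<j}$ and $V_{\le j}$. By symmetry, and because conditioning reduces entropy,
\begin{equation}\label{eq-monotone}
\ln n\ge\Ent(V_1)\ge\Ent(V_2\mid V_1)\ge\dots\ge\Ent(V_s\mid V_{<s})=:\eta(V).
\end{equation}
Define
\[
\Theta(\Delta):=\max\big\{s\,\eta(V)-\ln s!\;:\;s\ge1,\ V\text{ is a random $s$-face of }\Delta\big\},
\]
and $\Theta(\{\emptyset\}):=0$. The maximum exists by compactness, and the choice $s=1$ shows that it is nonnegative.

\begin{lemma}[\textbf{The potential determines the size up to a factor of $\ln\ln n$}]\label{lem-potential}
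Every complex $\Delta$ on $[n]$ satisfies
\[
\Theta(\Delta)\le\ln|\Delta|\le(\ln\ln n+3)\,\Theta(\Delta)+\ln(n+1).
\]
\end{lemma}

\begin{proof}
By the chain rule and~\eqref{eq-monotone}, $s\,\eta(V)\le\Ent(V)\le\ln(s!\,|\Delta|)$. This is the first inequality.

Write $\Theta=\Theta(\Delta)$, and let $F_j$ be the number of members of size $j$. If $j\ge1$ and $F_j>0$, the uniform random $j$-face has $\eta\ge\ln(j!F_j)-\ln((j-1)!F_{j-1})$. Using $j!\le((j+1)/2)^j$, we obtain
\[
\ln\frac{F_j}{F_{j-1}}\le\eta-\ln j\le\min\Big\{\ln n,\ \frac{\Theta}{j}+\ln\frac{j+1}{2j}\Big\}.
\]
The last logarithm is zero for $j=1$ and less than $-1/4$ for $j\ge2$. We sum over $j$, starting from $F_0=1$. If $\Theta<1/4$, only the term $j=1$ can be positive, so $\ln F_s\le\Theta$ for all $s$. Otherwise, only terms with $j\le4\Theta$ can be positive, and
\[
\ln F_s\le\int_0^{4\Theta}\min\Big\{\ln n,\frac\Theta u\Big\}\,\mathrm du=\Theta\,(1+\ln(4\ln n))\le\Theta\,(\ln\ln n+3).
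\]
There are at most $n+1$ possible sizes $s$, which gives the second inequality.
\end{proof}

\subsection{Answering one measurement}
For $p:\Delta\to\R$ and $t\in\R$, define
\[
\Delta^t:=\{\tau:\ \tau\subseteq\sigma\cap\sigma'\text{ for some }\sigma,\sigma'\in\Delta\text{ with }p(\sigma)\le t\le p(\sigma')\}.
\]

\begin{lemma}[\textbf{Some answer nearly preserves the potential}]\label{lem-step}
For every $p:\Delta\to\R$, there is $t\in p(\Delta)$ with the following property. If every member of $\Delta^t$ belongs to a complex $\Gamma$ on $[n]$ after deleting at most one element, then
\[
\Theta(\Gamma)\ge\Theta(\Delta)-9\sqrt{\ln|\Delta|}\,\ln n .
\]
\end{lemma}

\begin{proof}
We may assume $\Delta\ne\{\emptyset\}$. Let $s$ attain the maximum in $\Theta(\Delta)$. Since $2^s\le|\Delta|$ and $7.25/\sqrt{\ln2}<9$, it suffices to bound the loss by $7.25\sqrt s\ln n$. If $s\le16$, any $t$ works, because $\Theta(\Delta)\le s\ln n\le4\sqrt s\ln n$. So assume $s>16$.

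\medskip
\textbf{Step 1: An extremal distribution.}
Put $\eps:=s^{-2}$. Among all random $s$-faces of $\Delta$, choose $V$ to maximize
\[
\eta(V)-\eps\,\Ent(V)=(1-\eps)\Ent(V)-\Ent(V_{<s}),
\]
and call the maximum $\theta$. Every random $s$-face has entropy at most $s\ln n$, so
\begin{equation}\label{eq-theta}
s\theta-\ln s!\ge\Theta(\Delta)-\ln n .
\end{equation}
Let $Y:=\{V_1,\dots,V_s\}$. For a set $\tau$ of size $j\le s$, let $q(\tau)$ be the probability that $V_{\le j}$ equals one fixed ordering of $\tau$. We use the same notation for tuples. If $q(\tau)>0$, define
\[
D(\tau):=\sum_{i\in\tau}\ln\frac{q(\tau\setminus\{i\})}{q(\tau)}\ \ge0 .
\]

Let $F$ be a function of $Y$ with mean zero, and put $\bar F:=\E(F\mid V_{<s})$. For small $|u|$, multiplying the law of $V$ by $1+uF$ gives another random $s$-face. The law of $V_{<s}$ is then multiplied by $1+u\bar F$. Since $(1+z)\ln(1+z)=z+z^2/2+O(z^3)$, the objective changes by
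\[
u\,\E(FG)-\frac{u^2}{2}\big((1-\eps)\E F^2-\E\bar F^2\big)+O(u^3),
\qquad G:=\ln q(V_{<s})-(1-\eps)\ln q(V).
\]
The linear term must vanish for all $F$, so $\E(G\mid Y)=\E G=\theta$. By symmetry, this says $D(Y)/s+\eps\ln q(Y)=\theta$. Hence
\begin{equation}\label{eq-first}
D(Y)\ge s\theta\quad\text{almost surely.}
\end{equation}
The quadratic term cannot be positive. After centering, this gives, for every function $F$ of $Y$,
\begin{equation}\label{eq-second}
\E\Var(F\mid V_{<s})\ge\eps\Var F .
\end{equation}

\textbf{Step 2: The bound~\eqref{eq-first} passes to subsets.}
We claim that every $\tau$ of size $j$ with $q(\tau)>0$ satisfies
\begin{equation}\label{eq-subsets}
D(\tau)\ge s\theta-(s-j)\ln n .
\end{equation}
Let $\E_\tau$ denote expectation given that $V_{\le j}$ is a fixed ordering of $\tau$. For $i\in\tau$,
\[
\E_\tau\frac{q(Y\setminus\{i\})}{q(Y)}=\frac1{q(\tau)}\sum_w q\big((\tau\setminus\{i\})\cup w\big)\le\frac{q(\tau\setminus\{i\})}{q(\tau)},
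\]
where $w$ runs over the ordered $(s-j)$-tuples that follow $\tau$ with positive probability. The inequality holds because the summands are the probabilities of distinct continuations of a fixed ordering of $\tau\setminus\{i\}$. By Jensen's inequality, the elements of $\tau$ contribute at most $D(\tau)$ to $\E_\tau D(Y)$.

For $l>j$, the ratio $q(Y)/q(Y\setminus\{V_l\})$ is the conditional probability of $V_l$ given all other entries. Given these entries, its negative logarithm has expectation at most $\ln n$. So each of the other $s-j$ elements contributes at most $\ln n$ to $\E_\tau D(Y)$. Together with~\eqref{eq-first}, this proves~\eqref{eq-subsets}.

\medskip
\textbf{Step 3: A median preserves an inverse polynomial mass.}
Let $t$ be the smallest value with $\Prob(p(Y)\le t)\ge1/2$, and put $R:=\{V_1,\dots,V_{s-1}\}$. We claim that $\Prob(R\in\Delta^t)\ge\eps/2$. This is clear if $\Prob(p(Y)=t)\ge1/3$. Otherwise, the indicator $F$ of $\{p(Y)<t\}$ has mean in $[1/6,1/2]$, and hence variance at least $5/36$. Its conditional variance given $V_{<s}$ is at most $1/4$, and it is zero unless $R\in\Delta^t$. So~\eqref{eq-second} gives $\Prob(R\in\Delta^t)\ge5\eps/9$.

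If $R\in\Delta^t$, then deleting a suitable element of $R$ gives a member of $\Gamma$. Given $R$, the entry $V_{s-1}$ is uniform on $R$. Therefore the event $B:=\big\{\{V_1,\dots,V_{s-2}\}\in\Gamma\big\}$ satisfies
\[
\Prob(B)\ge\frac{\eps}{2s}\ge n^{-4}.
\]

\textbf{Step 4: Conditioning loses little entropy.}
Let $W$ have the law of $V_{\le s-2}$ given $B$. It is a random $(s-2)$-face of $\Gamma$. Put $r:=\lceil\sqrt s\rceil$ and $m:=s-1-r\ge1$. We have
\[
\Ent(W)=-\E\ln q(W)+\ln\Prob(B)
\qquad\text{and}\qquad
\Ent(W_{<m})\le-\E\ln q(W_{<m}),
\]
the latter by nonnegativity of relative entropy. Subtracting and using the symmetry of $W$ yields
\[
\Ent(W)-\Ent(W_{<m})\ge\sum_{j=m}^{s-2}\E\ln\frac{q(W_{<j})}{q(W_{\le j})}-4\ln n
=\sum_{j=m}^{s-2}\frac{\E D(W_{\le j})}{j}-4\ln n .
\]
There are $r$ summands. By~\eqref{eq-subsets} and $D\ge0$, each is at least $\theta-(r+1)(\ln n)/s$. By~\eqref{eq-monotone}, the left side is at most $r\eta'$, where $\eta':=\eta(W_{\le m})$. Thus
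\[
\eta'\ge\theta-\frac{(r+1)\ln n}{s}-\frac{4\ln n}{r}.
\]
Now $W_{\le m}$ is a random $m$-face of $\Gamma$, and $\eta'\le\ln n$. With~\eqref{eq-theta}, we conclude
\[
\Theta(\Gamma)\ge m\eta'-\ln m!\ge s\eta'-(r+1)\ln n-\ln s!\ge\Theta(\Delta)-\Big(2r+3+\frac{4s}{r}\Big)\ln n .
\]
The bracket is at most $6\sqrt s+5\le7.25\sqrt s$.
\end{proof}

\subsection{Answering all measurements}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Write $H=\Hp$. Since $\He\ge0$, we may assume $H\ge\ln2$. Choose one function in $\Fp$ for each labeling, and let $U_0$ be the relative interior of their convex hull. Then $U_0\subseteq\Fp$ is admissible. It realizes all $e^H$ labelings, because strict signs persist under small perturbations. By Lemmas~\ref{lem-count} and~\ref{lem-potential},
\[
\Theta(\Delta(U_0))\ge\frac{H-\ln(n+1)}{\ln\ln n+3}\ge\frac{H}{\ln\ln n+3}-\sqrt H\ln n .
\]

Suppose that $U_{j-1}\subseteq U_0$ is admissible and that all of its functions produce the same first $j-1$ answers. The algorithm then chooses the same measurement $\ell$ for all of them. If $\ell$ is constant on $U_{j-1}$, put $U_j:=U_{j-1}$.

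Otherwise, let $\Delta:=\Delta(U_{j-1})$. For each $\sigma\in\Delta$, pick $g_\sigma\in Z_\sigma\cap U_{j-1}$ and set $p(\sigma):=\ell(g_\sigma)$. Take $t$ from Lemma~\ref{lem-step}. If $\sigma,\sigma'$ witness that $\tau\in\Delta^t$, then the segment from $g_\sigma$ to $g_{\sigma'}$ lies in $Z_\tau\cap U_{j-1}$. Hence $t\in\ell(Z_\tau\cap U_{j-1})$. Lemma~\ref{lem-slice} now gives an admissible $U_j\subseteq U_{j-1}$ on which $\ell$ is constant, and for which $\Gamma=\Delta(U_j)$ satisfies the hypothesis of Lemma~\ref{lem-step}. Since $\ln|\Delta|\le H$ by Lemma~\ref{lem-count}, the potential drops by at most $9\sqrt H\ln n$.

After $k$ steps, all functions in $U_k$ receive the same explanation. Any $f\in U_k$ therefore satisfies
\[
\ln\Lambda_S(\Fe(f))\ge\ln|\Delta(U_k)|\ge\Theta(\Delta(U_k))\ge\frac{H}{\ln\ln n+3}-(9k+1)\sqrt H\ln n .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm-shap}}\label{app-shap}

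Put $\eps:=\gamma/10$ and $N:=\lfloor n/(2\ln n)\rfloor$. All asymptotic statements refer to $n\to\infty$ with $\gamma$ fixed. They hold uniformly for $(\ln n)^3\le h\le n^{1-\gamma}$.

\subsection{A long list of sets with few shared subsets}

\begin{lemma}[\textbf{Nested random sets}]\label{lem-design}
For large $n$, there are distinct sets $A_1,\dots,A_T\subseteq[N]$ of a common size $s\in[2,h]$ such that $\ln T\ge(1-\gamma)h\ln\ln n$ and, for every $t\in[T]$, the family
\[
\Ac_t:=\{\tau:\ \tau\subseteq A_a\cap A_{a'}\text{ for some }a\le t\le a'\}
\]
has at most $e^{(1-\eps/2)h}$ members.
\end{lemma}

\begin{proof}
\textbf{Parameters.}
Let $b:=(1-\eps)h/\ln2$ and $s:=\lceil\eps^2b\rceil$. Define $c_0:=\lfloor\log_2(N/s)\rfloor$ and $c_i:=\lfloor(1-\eps)c_{i-1}\rfloor$, and let $L$ be the first index with $c_L<\eps^{-2}$. For large $n$, we have $2\le s\le h$ and $\frac\gamma2\log_2n\le c_0\le\log_2n$. For $i\in[L]$,
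\[
(1-\eps-\eps^2)\,c_{i-1}\le c_i\le(1-\eps)\,c_{i-1}.
\]
The upper bound gives $L=O(\ln\ln n)$. The lower bound and the inequality $-\ln(1-z)\le z/(1-z)$ give, for large $n$,
\[
\eps L\ge\frac{1-\eps-\eps^2}{1+\eps}\ln(\eps^2c_0)\ge(1-2\eps)\ln\ln n .
\]
For $i\in[L]$, put $r_i:=\lceil b/c_{i-1}\rceil$, so that $r_i\le s$. Finally, put
\[
Q:=\Big\lfloor\frac{2^{\eps b-s}}{2L}\Big\rfloor,\qquad\text{so that}\qquad\ln Q=(1-o(1))\,\eps(1-\eps)^2h .
\]

\textbf{Construction.}
Take a complete $Q$-ary tree of depth $L$. Assign to the root a subset of $[N]$ of size $s2^{c_0}$. Given the set of a node at depth $i-1$, assign to its children independent uniformly random subsets of it of size $s2^{c_i}$. The \emph{core} of a leaf consists of the $s$ smallest elements of its set.

Call a leaf \emph{bad} if, for some $i\in[L]$, its core shares at least $r_i$ elements with the set of a sibling of its ancestor at depth $i$. Here the ancestor at depth $L$ is the leaf itself. Condition on all sets along the path to the leaf. The set of such a sibling contains $r_i$ given elements of the core with probability at most
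\[
\big(2^{c_i-c_{i-1}}\big)^{r_i}\le2^{-\eps b}.
\]
By a union bound, the leaf is bad with probability at most $LQ\,2^s\,2^{-\eps b}\le1/2$. Fix an outcome with $T\ge Q^L/2$ leaves that are not bad, and list their cores $A_1,\dots,A_T$ from left to right. For large $n$,
\[
\ln T\ge(1-o(1))(1-2\eps)(1-\eps)^2\,h\ln\ln n\ge(1-\gamma)\,h\ln\ln n .
\]
If two listed leaves have their last common ancestor at depth $i-1$, their cores share fewer than $r_i\le s$ elements. In particular, the cores are distinct.

\textbf{Counting shared subsets.}
Let $\tau\subseteq A_a\cap A_{a'}$ with $a\le t\le a'$. If $a=a'$, then $\tau\subseteq A_t$, which leaves $2^s$ possibilities. Otherwise, let the last common ancestor of the leaves $a$ and $a'$ have depth $i-1$. It is also the ancestor of leaf $t$ at that depth, so it is determined by $t$ and $i$. Its set contains $\tau$ and has $s\kappa$ elements, where $\kappa:=2^{c_{i-1}}$. Moreover, $|\tau|<r_i$. The number of such $\tau$ is at most
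\[
\sum_{j<r_i}\binom{s\kappa}{j}\le\kappa^{r_i-1}\Big(1+\frac1\kappa\Big)^{s\kappa}\le2^be^s .
\]
Thus $|\Ac_t|\le(L+1)2^be^s\le\exp\big((1-\eps+2\eps^2+o(1))h\big)\le e^{(1-\eps/2)h}$ for large $n$.
\end{proof}

\subsection{The class of trees}

\begin{proof}[Proof of Theorem~\ref{thm-shap}]
Split $[0,1]^d$ along the first feature into $N$ slabs of equal width. A function that is constant on each slab is a decision tree, and we identify it with a vector in $\R^N$. Take the sets from Lemma~\ref{lem-design} and put $\delta:=1/(4NT)$. For $a\in[T]$ and $i\in[N]$, define
\[
\Gc_{a,i}:=\Big\{g\in[-\delta,1]^N:\ \E g(X)=\frac12+\frac{a}{4T},\quad g_j\ge\frac12\text{ for all }j\notin A_a\cup\{i\}\Big\}.
\]
Let $\Fc$ be the convex hull of the union of these sets. The free cell $i$ will allow us to match any prediction.

\medskip
\textbf{Part 1.}
Fix $f$ and $x_0$. Define $\bar a\in[1,T]$ by $\E f(X)=1/2+\bar a/(4T)$, and let $t\in[T]$ be an integer nearest to $\bar a$. Let $g\in\Fc$ have the same prediction and the same sum of SHAP values as $f$. Write it as a finite convex combination $g=\sum_\nu w_\nu g^\nu$ with $g^\nu\in\Gc_{a_\nu,i_\nu}$. By~\eqref{eq-efficiency}, $g$ and $f$ have the same mean, so $\sum_\nu w_\nu a_\nu=\bar a$.

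Let $\tau:=\{j:g_j<0\}$. For $j\in\tau$, let $\pi_j$ be the total weight of the indices $\nu$ with $j\notin A_{a_\nu}\cup\{i_\nu\}$. Then $0>g_j\ge\pi_j/2-\delta$, so $\pi_j<2\delta$. Call $\nu$ \emph{covering} if $\tau\subseteq A_{a_\nu}\cup\{i_\nu\}$. The other indices have total weight at most $2N\delta=1/(2T)$.

Let $a$ and $a'$ be the smallest and largest values of $a_\nu$ among the covering indices. Any two elements of $[T]$ differ by less than $T$, so
\[
a-\tfrac12<\bar a<a'+\tfrac12 .
\]
Hence $a\le t\le a'$, and $\tau$ belongs to $\Ac_t$ after deleting at most two elements. For large $n$, this leaves at most $(N+1)^2|\Ac_t|\le e^h$ possibilities for $\tau$. On any sample, a labeling without ties is determined by $\tau$. This proves Part~1 for the sum of the SHAP values. Reporting all SHAP values can only shrink $\Fe(f)$.

\medskip
\textbf{Part 2.}
The sample meets every slab with probability at least $1-Ne^{-n/N}\ge1-1/n$. Assume that it does. Let $x_0$ lie in slab $i$, and let $y=f(x_0)\in[-\delta,1]\setminus\{0\}$.

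For $a\in[T]$, consider the vector with entry $y$ at $i$, entries $-\delta$ on $A_a\setminus\{i\}$, and a common entry $c$ everywhere else. For $c=1/2$, its mean is below $1/2$, because $y\le1$ and $A_a\setminus\{i\}$ is nonempty. For $c=1$, its mean is at least $1-2(s+1)/N\ge3/4$ when $n$ is large. So some $c\in[1/2,1]$ gives the mean $1/2+a/(4T)$. The resulting function lies in $\Gc_{a,i}\cap\Fp$ and has no zero entry.

The sets $A_a$ are distinct and have the same size, so the sets $A_a\setminus\{i\}$ are distinct as well. These $T$ functions therefore produce $T$ different labelings of $S$.
\end{proof}

\section{Proof of Proposition~\ref{prop-margin}}\label{app-margin}

\begin{proof}
Put $w:=\mu/(3k)$. We maintain a finite set $G\subseteq\Fp$ of functions that have distinct labelings and agree on all answers so far. Initially, $G$ contains one function with margin $\mu$ for each of the $M_\mu$ labelings.

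Let $\ell$ be the next measurement, and let $g_-,g_+\in G$ minimize and maximize it. For $g\in G$, consider the functions $(1-w)g+wg'$, where $g'$ lies on the segment from $g_-$ to $g_+$. They give the same earlier answers as $g$ and differ from it by at most $2w$ everywhere. Their values under $\ell$ fill a subinterval of $[\ell(g_-),\ell(g_+)]$ whose length is $w$ times the full length. By averaging, some $t$ lies in at least $w|G|$ of these subintervals; this is also true if $\ell(g_-)=\ell(g_+)$. Keep the corresponding functions and replace each by a mixture with value $t$.

Over $k$ steps, every function moves by at most $2kw<\mu$, so its labeling does not change. At least $w^kM_\mu$ labelings thus share one explanation.
\end{proof}

\end{document}
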